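# On the complexity of following the central path by extrapolation of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strictly primal and dual feasible linear programs with $m$ inequality constraints. The central path is followed in a Euclidean neighbourhood, from the parameter $R$ to the parameter $\delta$, with Taylor predictors of degree $p$. Let $T=\log(R/\delta)\ge1$. For $p=1$, Sonnevend, Stoer and Zhao bounded the number of steps by $C(I_1+T)$, where $I_1$ is their curvature integral. For every $p$ we prove the bound
$$C^p\big(\Lambda^{(p-1)/(p+1)}I_1^{2/(p+1)}+T\big),$$
where $\Lambda\le T+2I_1$ is the length of the path in a logarithmic maximum norm. If the logarithmic derivatives of the slacks are bounded, their complexity exponent $1/4$ drops to $1/(2p+2)$, which is exact for fixed $p$.

For $p=\lceil\sqrt{\log m}\,\rceil$ the number of steps is at most $\exp(C\sqrt{\log m})\Lambda$. An example shows that a factor of this form is necessary. We also prove the estimate by an integral of the $(p+1)$-st derivative that these authors conjectured, together with a converse.

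## 1. Introduction

We study the pair of linear programs
$$(\mathscr P)\quad \min\{c^Tx\mid A^Tx\le b\},\qquad\qquad (\mathscr D)\quad\min\{b^T\mu\mid A\mu+c=0,\ \mu\ge0\}.$$
Here $A$ is an $n\times m$ matrix of rank $n$, $m\ge2$, and both programs have strictly feasible points. Products and quotients of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. Put
$$\mathcal F=\{z=(s,\mu)\mid s=b-A^Tx\text{ for some }x,\ A\mu+c=0\},\qquad \mathcal F_0=\operatorname{im}A^T\times\ker A .$$
The same letters denote the complexifications of these spaces.

For $r>0$ and a vector $w>0$, there is exactly one positive $z(r,w)\in\mathcal F$ with $s\mu=rw$, and it depends analytically on $(r,w)$; see [9]. The central path is $z(r)=z(r,e)$. Its Euclidean neighbourhoods are
$$\mathcal N(\alpha,r)=\{(s,\mu)\in\mathcal F\mid s,\mu>0,\ \|s\mu/r-e\|\le\alpha\}.$$

We fix radii $0\le\beta<\alpha<1$. The letters $C$ and $\gamma$ denote positive constants that depend only on these radii and may change from line to line. We assume throughout that a point of $\mathcal N(\beta,R)$ is given and that
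$$T:=\log(R/\delta)\ge1 .$$
Complexity is measured by the number $N_p$ of iterations which the predictor–corrector algorithm of order $p$, described in Section 2, takes from $R$ to $\delta$.

Along the central path let
$$\sigma=r\dot s/s,\qquad \tau=r\dot\mu/\mu,\qquad \varphi=\sigma\tau .$$
The main theorem of Sonnevend, Stoer and Zhao [15, Theorem 1], whose detailed proof is in [17], states that
$$N_1\le C(I_1+T),\qquad I_1=\int_\delta^R\|\varphi(r)\|^{1/2}\,\frac{dr}r. \tag{1.1}$$
We show that at higher order the Euclidean norm in (1.1) gives way to the maximum norm. Define
$$\lambda(r)=\|\sigma(r)-\tau(r)\|_\infty,\qquad \Lambda=\int_\delta^R\lambda(r)\,\frac{dr}r .$$
Thus $\Lambda$ is the length of the curve $\log(s/\mu)$ in the maximum norm. Up to absolute factors it equals $T+\int_\delta^R\|\varphi\|_\infty^{1/2}\,dr/r$. Our main result, Theorem 2, is
$$N_p\le C^p\Big(\Lambda^{\frac{p-1}{p+1}}\,I_1^{\frac2{p+1}}+T\Big)\qquad(p\ge1). \tag{1.2}$$

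For $p=1$ this is (1.1). Since $\Lambda\le T+2I_1$, for fixed $p$ it is never weaker than (1.1), apart from the constant. It is stronger by a power of $I_1/\Lambda$ when that ratio is large, and the ratio can be of order $m^{1/4}$. For $p=\lceil\sqrt{\log m}\,\rceil$ we obtain
$$\frac{\Lambda}{C(\log m)^{3/2}}-T\ \le\ N_p\ \le\ \exp\big(C\sqrt{\log m}\big)\,\Lambda . \tag{1.3}$$
So $\Lambda$ determines $N_p+T$ on every instance, up to a factor $m^{o(1)}$.

These upper bounds are sharp in three respects. The exponent of $I_1$ in (1.2) cannot be lowered. The constant $C^p$ cannot be replaced by $\exp(o(p))$. The factor on the right of (1.3) cannot be replaced by $\exp(o(\sqrt{\log m}))$.

The proof passes through the curvature integrals of higher order,
$$I_p=\int_\delta^Rf_p(r)\,dr,\qquad f_p=\big\|z^{[p+1]}/z\big\|^{1/(p+1)},\qquad z^{[k]}:=\frac1{k!}\frac{d^kz}{dr^k}.$$
It was suggested in [15, Section 3] that $N_p$ is at most a constant multiple of $I_p+T$ for fixed $p$. We know of no published proof. Theorem 1 gives this estimate and its converse, with constants polynomial in $p$.

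Most work following [15] concerns straight steps. Further estimates by curvature integrals are in [16, 17, 18]. Monteiro and Tsuchiya [12] bounded $I_1$ over the whole path in terms of $m$ and a condition number of $A$, and the associated iteration bounds were improved in [3]. The methods of [1, 4] are compared with the best polygonal curve near the path, and the Euclidean trust region method analysed in [4] is optimal in this sense up to a constant factor. However, a curve that is piecewise linear in $r$ and stays in $\mathcal N(\alpha,r)$ has at least $I_1/C-2T$ pieces (see Proposition 1). No choice of straight steps in this neighbourhood can therefore give (1.2).

Power series predictors are classical [6, 11]. The global bounds in those papers are of order at least $\sqrt m\,T$. We do not improve the general worst case bound $\sqrt m\,T$, which is known to be essentially tight at first order [14]. Our gain depends on the instance, through $\Lambda$.

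The proof of (1.2) adapts the product estimates of Gagliardo–Nirenberg type used by Moser [13], in a pointwise form of the kind found in [8]. The main example uses repeated constraints with geometrically decreasing multiplicities, a device taken from [5].

## 2. Description of the algorithm of order $p$

**Algorithm.** Start with $r_0=R$ and $z^0\in\mathcal N(\beta,R)$. Given $r_j>\delta$ and $z^j=(s^j,\mu^j)\in\mathcal N(\beta,r_j)$, do the following.

1. Put $w=s^j\mu^j/r_j$. Let $(P,Q)$ be the Taylor polynomial of degree $p$ of $z(\cdot,w)$ at $r_j$.
2. Let $r_{j+1}$ be the largest $r\in[\delta,r_j)$ with $\|P(r)Q(r)/r-e\|=\alpha$. If there is none, put $r_{j+1}=\delta$.
3. Correct $(P,Q)(r_{j+1})$ to any point $z^{j+1}\in\mathcal N(\beta,r_{j+1})$.

By continuity, $(P,Q)(r)\in\mathcal N(\alpha,r)$ on $[r_{j+1},r_j]$. The Taylor coefficients are obtained from $p$ linear systems with a common matrix. For $\alpha=\frac12$ and $\beta=\frac14$, one Newton step suffices as corrector, as in [10]. The case $p=1$, $\beta=0$ is Algorithm 1 of [15]. Arithmetic and the solution of the scalar equation in step 2 are taken to be exact.

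Put $\kappa=\sqrt{(1+\alpha)/(1-\alpha)}$. The first lemma is standard.

**Lemma 1.** *Let $z=(s,\mu)\in\mathcal N(\alpha,r)$ and $w=s\mu/r$.*

(a) *The map $(u,v)\mapsto u+v$ is a bijection from $\mathcal F_0/z:=\{\Delta/z\mid\Delta\in\mathcal F_0\}$ onto $\mathbb C^m$. Its inverse has norm at most $\kappa$. If $w=e$, then $u\perp v$ and the map is an isometry.*

(b) *Every $z'\in\mathcal N(\alpha,r)$ satisfies $\|z'/z-e\|\le C$.*

**Proof.** Since $\operatorname{im}A^T\perp\ker A$, we have $\sum w_iu_i\overline{v_i}=0$. Hence $\sum w_i|u_i+v_i|^2=\sum w_i(|u_i|^2+|v_i|^2)$. Both spaces have dimension $m$, and (a) follows.

Let $w_\theta=e+\theta(w-e)$ for $0\le\theta\le1$. The derivative $(u,v)$ of $\log z(r,w_\theta)$ in $\theta$ satisfies $u+v=(w-e)/w_\theta$. By (a), $\|\log z-\log z(r)\|\le\kappa\alpha/(1-\alpha)$. The same holds for $z'$, which gives (b). □

The identities in the next lemma go back to [15].

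**Lemma 2.** *Along the central path,*
$$1\le\lambda\le\sqrt m,\qquad \|\sigma\|_\infty,\|\tau\|_\infty\le\lambda,\qquad 2\|\varphi\|_\infty^{1/2}\le\lambda\le1+2\|\varphi\|_\infty^{1/2},$$
$$rf_1=\|\varphi\|^{1/2},\qquad\|r\dot\varphi\|\le\lambda\|\varphi\| .$$
*Moreover,*
$$T\le\Lambda\le\min(\sqrt m\,T,\ T+2I_1),\qquad I_1^2\le\sqrt m\,T\Lambda. \tag{2.1}$$

**Proof.** Differentiating $s\mu=re$ gives $\sigma+\tau=e$, and $\sigma\perp\tau$ by Lemma 1. So $d=\sigma-\tau$ satisfies
$$\|d\|^2=m,\qquad 2\sigma=e+d,\qquad 2\tau=e-d,\qquad 4\varphi=e-d^2 .$$
This gives the first line of the lemma, and also $\|\varphi\|_1\le m/2$.

The vectors $r^2\ddot s/s=r\dot\sigma-\varphi$ and $r^2\ddot\mu/\mu=-r\dot\sigma-\varphi$ are orthogonal. Hence $\|r\dot\sigma\|=\|\varphi\|$ and $\|r^2\ddot z/z\|=2\|\varphi\|$. Together with $\dot\varphi=-d\dot\sigma$, this proves the second line.

Finally, $\|\varphi\|^2\le\|\varphi\|_1\|\varphi\|_\infty\le m\lambda^2$. Integration and the Cauchy–Schwarz inequality give (2.1). □

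## 3. Estimation of the number of iterations by an integral of order $p$

We use two facts about polynomials. Bernstein's lemma says that a polynomial of degree at most $d$, bounded by $M$ on $[-1,1]$, is bounded by $M\varrho^d$ at $\zeta\in\mathbb C$, where $\varrho\ge1$ and $\varrho+\varrho^{-1}=|\zeta-1|+|\zeta+1|$. It extends to vector polynomials by applying linear functionals. If the bound $M$ holds on an interval of length $h$, we obtain the bounds
$$6^dM\ \text{ within distance }h,\qquad (1+3/p)^dM\ \text{ within distance }h/(2p^2) \tag{3.1}$$
of that interval. Next, if a scalar polynomial $\pi$ of degree at most $p$ has no zero in $|r-\bar r|<\varrho$, its factorization gives
$$|\pi(r)/\pi(\bar r)-1|\le\exp(p|r-\bar r|/\varrho)-1. \tag{3.2}$$

The first step is to continue the path into the complex plane near an approximate solution. Put $\eta=1/(8\kappa^2)$.

**Lemma 3.** *Let $\bar z=z(\bar r,w)\in\mathcal N(\alpha,\bar r)$ and $0<\rho\le\bar r/2$. Let $Y=(P,Q)$ be a real polynomial curve in $\mathcal F$ with $Y(\bar r)=\bar z$, and put $E=(PQ-rw)/(\bar rw)$. Suppose that*
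$$\|Y/\bar z-e\|_\infty\le\eta,\qquad\|E\|\le\eta\qquad\text{on the complex disc }|r-\bar r|\le\rho.$$
*Then $z(\cdot,w)$ extends continuously to this disc and holomorphically to its interior. On the disc,*
$$\tfrac12\|E(r)\|\le\Big\|\frac{z(r,w)-Y(r)}{\bar z}\Big\|\le2\kappa\|E(r)\|\le\tfrac14,\qquad \Big\|\frac{z(r,w)}{\bar z}-e\Big\|_\infty\le\tfrac12. \tag{3.3}$$

**Proof.** Write $(\hat u,\hat v)=Y/\bar z-e$. For $(u,v)\in\mathcal F_0/\bar z$, the point $Y+\bar z\cdot(u,v)$ satisfies $s\mu=rw$ exactly when
$$u+v=-E-B(u,v),\qquad B(u,v):=\hat vu+\hat uv+uv .$$
On the ball $\|(u,v)\|\le2\kappa\eta$, the map $B$ has Lipschitz constant at most $\sqrt2\eta+2\kappa\eta\le1/(2\kappa)$. Let $\mathcal L$ be the inverse in Lemma 1(a). Then $(u,v)\mapsto-\mathcal L(E+B(u,v))$ maps the ball into itself and contracts by the factor $\frac12$.

Its fixed point satisfies $\|(u,v)\|\le2\kappa\|E\|$ and $\|E\|\le(\sqrt2+\frac12)\|(u,v)\|$. This gives the bounds in (3.3). The fixed point is the uniform limit of the iterates starting at $0$, which are polynomials in $r$. For real $r$ the resulting solution is real and positive, so it equals $z(r,w)$. □

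Call an interval $J=[r',r'']$ with $0<r'<r''\le2r'$ *admissible* if some polynomial curve $Y$ of degree at most $p$ satisfies $Y(r)\in\mathcal N(\alpha,r)$ on $J$. Let $S_p$ be the least number of admissible intervals into which $[\delta,R]$ can be divided. Cutting the predictor arcs at the points $2^{-j}R$ shows the first of the inequalities
$$S_p\le N_p+2T,\qquad S_p\le S_q\quad(q\le p). \tag{3.4}$$
The second holds by definition.

**Lemma 4.** *Let $J$ be admissible, with length $h$ and curve $Y$. Let $\bar r\in J$ and $\bar z=z(\bar r,w)\in\mathcal N(\alpha,\bar r)$. Then $\tilde Y=Y+\bar z-Y(\bar r)$ satisfies the hypotheses of Lemma 3 with $\rho=\gamma h/p^3$.*

**Proof.** Let $Y=(P,Q)$ and $F=(PQ-re)/\bar r$. The polynomial $F$ has degree at most $2p$, and $\|F\|\le2$ on $J$. By (3.1) and Schwarz's lemma,
$$\|F(r)-F(\bar r)\|\le Cp^2|r-\bar r|/h\qquad\text{for }|r-\bar r|\le h/(2p^2).$$
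At $\bar r$, the components of $PQ/\bar r=F+re/\bar r$ are at least $1-\alpha$. Also $h\le\bar r$. So there is a constant $\gamma_1\le\frac12$ such that no component of $Y$ vanishes in $|r-\bar r|\le\gamma_1h/p^2$.

Now let $|r-\bar r|\le\theta h/p^3$ with $\theta\le\gamma_1$, and put
$$(u,v)=\frac{\bar z-Y(\bar r)}{\bar z},\qquad(\hat u,\hat v)=\frac{Y(r)-Y(\bar r)}{\bar z}=\frac{\tilde Y(r)}{\bar z}-e .$$
Lemma 1(b) gives $\|(u,v)\|\le C$. Together with (3.2) it gives $\|(\hat u,\hat v)\|_\infty\le C\theta$. The residual of $\tilde Y$ is
$$E=\frac{F(r)-F(\bar r)}w+\frac{r-\bar r}{\bar r}\,\frac{e-w}w+u\hat v+v\hat u .$$
Each term has Euclidean norm at most $C\theta$. It remains to choose $\theta$ small. □

**Proposition 1.** *We have $N_p\le Cp^3S_p$ and $I_p+\Lambda\le Cp^3S_p$.*

**Proof.** Take $J,h,\bar r,\bar z,\rho$ as in Lemma 4. Since $\tilde Y$ has degree at most $p$, Cauchy's estimates and (3.3) give
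$$\|z^{[k]}(\bar r,w)/\bar z\|\le\rho^{-k}\quad(k>p),\qquad\|\dot z(\bar r,w)/\bar z\|_\infty\le1/(2\rho).$$
Taking $w=e$, we find that $f_p(\bar r)$ and $\lambda(\bar r)/\bar r$ are at most $1/\rho$ throughout $J$. So $J$ contributes at most $Cp^3$ to $I_p+\Lambda$.

Next let $(\bar r,\bar z)$ be an iterate with $\bar r\in J$, and let $Z$ be its predictor. For real $r$ with $|r-\bar r|\le\theta\rho$ and $\theta\le\frac12$,
$$\|Z(r)/z(r,w)-e\|\le2\sum_{k>p}\theta^k\le4\theta^2 .$$
The norm tested in step 2 is therefore at most $\beta+C\theta^2$. This is less than $\alpha$ for a small constant $\theta$. Thus every step starting in $J$ either reaches $\delta$ or has length at least $\theta\rho$. At most $Cp^3$ steps start in $J$. □

It remains to bound $S_p$ by $I_p$. Taylor's formula does not suffice, because $I_p$ involves only the $(p+1)$-st root of the derivative. We must exclude that this derivative is concentrated on a small set.

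**Lemma 5.** *For every $\bar r>0$ there is an $h\in(0,\bar r/4]$ such that $[\bar r-h,\bar r]$ is admissible and*
$$h=\bar r/4\qquad\text{or}\qquad\int_{\bar r-h}^{\bar r}f_p\,dr\ge\gamma/p^2 .$$

**Proof.** Put $k=p+1$ and $\bar z=z(\bar r)$. Let $Y=(P,Q)$ be the Taylor polynomial of degree $p$ of the central path at $\bar r$, and set
$$E=(PQ-re)/\bar r,\qquad M(\varrho)=\max_{r\in\mathbb C,\ |r-\bar r|\le\varrho}\|E(r)\| .$$
Only the powers $k,\dots,2p$ of $r-\bar r$ occur in $E$. Apply the maximum principle to $E/(r-\bar r)^k$ inside a circle and to $E/(r-\bar r)^{2p}$ outside a circle. This yields
$$\theta^{2p}M(\varrho)\le M(\theta\varrho)\le\theta^kM(\varrho)\qquad(0<\theta\le1). \tag{3.5}$$

Let $h$ be the largest number in $(0,\bar r/4]$ with $M(h)\le\alpha/2$. On the disc of radius $h$ we have $|P_iQ_i|\ge\bar r/4$, so no component of $Y$ vanishes there. For real $r$ in this disc, $Y(r)$ is positive and $\|PQ/r-e\|\le2\alpha/3$. Hence $[\bar r-h,\bar r]$ is admissible.

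Suppose that $h<\bar r/4$, so that $M(h)=\alpha/2$. By (3.2) and (3.5), Lemma 3 applies with $\rho=\gamma_2h/p$ for a small constant $\gamma_2$. Put $M=M(\rho)$. By (3.5),
$$M^{1/k}\ge\big((\gamma_2/p)^{2p}\alpha/2\big)^{1/k}\ge\gamma/p^2. \tag{3.6}$$

For $|t|\le1$ let $G(t)=(z-Y)(\bar r+\rho t)/\bar z$, and let $W=G^{[k]}$. By (3.3) and Cauchy's estimate,
$$\|W(t)\|\le2\kappa\,2^kM\qquad(|t|\le\tfrac12).$$
Fix $\theta=1/(512\kappa)$. Since $G$ vanishes to order $k$ at $0$, Taylor's formula, (3.3) and (3.5) give
$$\max_{|t|\le\theta}\|W\|\ge\theta^{-k}\max_{|t|\le\theta}\|G\|\ge\tfrac12\theta^{2p-k}M\ge\tfrac12\theta^kM. \tag{3.7}$$

Let $\omega$ be a median of $\|W\|$ on $[-\theta,0]$. The closed subset where $\|W\|\le\omega$ has measure at least $\theta/2$. It therefore contains $K=2k$ points with consecutive gaps at least $\theta/(2K)$. Interpolate $W$ at these points. On $|t|\le\theta$, the Lagrange polynomial has norm at most
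$$\omega\sum_{i=1}^K\frac{(4K)^{K-1}}{(i-1)!\,(K-i)!}=\omega\,\frac{(8K)^{K-1}}{(K-1)!}\le\omega\exp(16k).$$
Hermite's remainder formula on the circle $|t|=\frac12$ bounds the interpolation error on $|t|\le\theta$ by
$$2(8\theta)^{2k}\cdot2\kappa\,2^kM=(4\kappa)^{1-k}\theta^kM\le\tfrac14\theta^kM .$$
Comparison with (3.7) shows that $\omega\ge\frac14\theta^k\exp(-16k)M$. By (3.6), $\omega^{1/k}\ge\gamma/p^2$.

For real $t$, (3.3) gives $\rho f_p(\bar r+\rho t)\ge(\frac23\|W(t)\|)^{1/k}$. Integrate this over the subset of $[-\theta,0]$ where $\|W\|\ge\omega$, which has measure at least $\theta/2$. □

**Theorem 1.** *Under the assumptions of Section 1, for every $p\ge1$,*
$$N_p\le Cp^5I_p+Cp^3T,\qquad I_p+\Lambda\le Cp^3(N_p+T).$$

**Proof.** Apply Lemma 5 repeatedly, starting at $R$ and cutting the last interval at $\delta$. This gives $S_p\le1+Cp^2I_p+T/\log(4/3)$. Both assertions now follow from Proposition 1 and (3.4). □

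## 4. Estimation of the integrals of higher order

We now bound $I_p$ by quantities involving only first derivatives of the path. For a function $g$ on $[0,1]$, let $\mathcal Mg(t)$ be the supremum of the averages of $|g|$ over subintervals containing $t$. The Hardy–Littlewood theorem states that $\|\mathcal Mg\|_{L^2}\le C_{\mathcal M}\|g\|_{L^2}$, with an absolute constant $C_{\mathcal M}$.

Inequalities of the following kind are known [8]. We give a proof because the dependence on $k$ matters.

**Lemma 6.** *Let $g\in C^k[0,1]$, $o=\max|g|$, and $U=\mathcal Mg^{[k]}+2^ko$. Then*
$$|g^{[j]}(t)|\le12^k\,o^{1-j/k}\,U(t)^{j/k}\qquad(1\le j<k,\ 0\le t\le1).$$

**Proof.** We may assume $o>0$. Put $\theta=(o/U(t))^{1/k}\le\frac12$. One of the two intervals of length $\theta$ with endpoint $t$ lies in $[0,1]$. On this interval, the Taylor polynomial of $g$ at $t$ of degree $k-1$ is bounded by
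$$o+k\theta^k\mathcal Mg^{[k]}(t)\le(k+1)o\le2^ko .$$
By (3.1) it is bounded by $12^ko$ on the disc of radius $\theta$ about $t$. Cauchy's estimate gives $|g^{[j]}(t)|\le12^ko\,\theta^{-j}$. □

Write $\Lambda(J)$ and $I_p(J)$ for the integrals over an arbitrary compact interval $J\subset(0,\infty)$. The next proposition is the main step. On an interval that is short in the maximum norm, the quadratic terms in the equation for $z^{[p+1]}$ can be absorbed, however large $I_1(J)$ is.

**Proposition 2.** *There is an absolute constant $C_0\ge10$ such that, with $k=p+1$,*
$$\Lambda(J)\le C_0^{-k}\quad\Longrightarrow\quad I_p(J)\le3\,I_1(J)^{2/k}.$$

**Proof.** The case $k=2$ is trivial, so let $k\ge3$. Put $\epsilon=C_0^{-k}$ and $J=[r',r'+h]$. By Lemma 2 and Gronwall's inequality, each of $r$, $z_i(r)$ and $\|\varphi(r)\|$ varies on $J$ by a factor of at most $\exp(\epsilon)$. In particular,
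$$hf_1(r)\le2I_1(J)\qquad(r\in J).$$

For $0\le t\le1$ define
$$y(t)=z(r'+ht)/z(r'),\qquad d=y(1)-e,\qquad g(t)=y(t)-e-td .$$
Let $o$ and $U(t)$ be the vectors obtained by applying the definitions of Lemma 6 to the $2m$ components of $g$. Then
$$\|y-e\|_\infty\le2\epsilon,\qquad\|d\|_\infty\le2\epsilon,\qquad\|o\|_\infty\le4\epsilon .$$
Since $g(0)=g(1)=0$, we have $o_i\le\int_0^1|y_i''|\,dt$. Also $\|y''/y\|=2h^2f_1^2$. Minkowski's inequality gives
$$\|o\|\le\int_0^1\|y''\|\,dt\le10\,I_1(J)^2. \tag{4.1}$$

Denote the primal and dual halves of a vector by the subscripts $s$ and $\mu$. The product $y_sy_\mu=(1+ht/r')e$ is affine in $t$. By Leibniz's rule,
$$\frac{y_s^{[k]}}{y_s}+\frac{y_\mu^{[k]}}{y_\mu}=-\frac1{1+ht/r'}\sum_{j=1}^{k-1}y_s^{[j]}y_\mu^{[k-j]} .$$
By Lemma 1(a), the left side has norm $\|y^{[k]}/y\|$. We have $y^{[1]}=d+g^{[1]}$, and $y^{[j]}=g^{[j]}$ for $j\ge2$. As $k\ge3$, it follows that
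$$\|g^{[k]}\|\le2\Big\|d_sg_\mu^{[k-1]}+d_\mu g_s^{[k-1]}+\sum_{j=1}^{k-1}g_s^{[j]}g_\mu^{[k-j]}\Big\| .$$

Lemma 6 and $o\le U$ give, componentwise,
$$|g_s^{[j]}g_\mu^{[k-j]}|\le144^k\cdot4\epsilon\,U_s^{j/k}U_\mu^{1-j/k}\le144^k\cdot4\epsilon\,(U_s+U_\mu),$$
$$|d_sg_\mu^{[k-1]}|+|d_\mu g_s^{[k-1]}|\le12^k\cdot2\epsilon\,(U_s+U_\mu).$$
Hence $\|g^{[k]}(t)\|\le C_1^k\epsilon\|U(t)\|$ with an absolute constant $C_1$.

Let $X=(\int_0^1\|g^{[k]}\|^2dt)^{1/2}$, which is finite. The maximal inequality, applied to each component, gives
$$X\le C_1^k\epsilon\,\big(C_{\mathcal M}X+2^k\|o\|\big).$$
Choose $C_0$ so large that $C_1^k\epsilon\max(C_{\mathcal M},2^k)\le\frac12$ for all $k$. Then $X\le\|o\|$. By Jensen's inequality and (4.1),
$$I_p(J)=\int_0^1\|g^{[k]}/y\|^{1/k}dt\le(2X)^{1/k}\le\big(20\,I_1(J)^2\big)^{1/k}\le3\,I_1(J)^{2/k}.\qquad\square$$

**Theorem 2.** *Under the assumptions of Section 1, for every $p\ge1$,*
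$$N_p\le C^p\Big(\Lambda^{\frac{p-1}{p+1}}I_1^{\frac2{p+1}}+T\Big). \tag{4.2}$$
*Consequently,*
$$N_p\le C^p\,\Lambda^{\frac p{p+1}}\big(\sqrt m\,T\big)^{\frac1{p+1}}\le C^p\,m^{\frac1{2p+2}}\,\Lambda. \tag{4.3}$$
*If $p\ge\sqrt{\log m}$, then also*
$$N_p\le p^3\exp\big(C\sqrt{\log m}\big)\,\Lambda. \tag{4.4}$$

**Proof.** Let $k=p+1$. Divide $[\delta,R]$ into $\nu=\lceil C_0^k\Lambda\rceil\le2C_0^k\Lambda$ intervals $J$ with equal values of $\Lambda(J)$. Proposition 2 and Hölder's inequality give
$$I_p\le3\sum_JI_1(J)^{2/k}\le3\,\nu^{1-2/k}I_1^{2/k}.$$
Theorem 1 now gives (4.2), and (4.3) follows from (2.1).

For (4.4), put $q=\lceil\sqrt{\log m}\,\rceil\le p$. By Proposition 1 and (3.4),
$$N_p\le Cp^3S_q\le Cp^3(N_q+2T).$$
Apply (4.3) with order $q$. □

The estimates (1.3) follow from (4.4) and Theorem 1. The next corollary treats two conditions under which [15] obtained the exponent $\frac14$. The second is condition (4.15) of that paper, where it is applied to simplex problems and to one-dimensional problems.

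**Corollary.** *If $\sigma,\tau\le Ke$ on $[\delta,R]$, then*
$$N_p\le C^pK\,m^{1/(2p+2)}\,T .$$
*If instead $|d\log s_i/dt|\le K/t$ for all $i$, for some smooth monotone reparametrization $t=t(r)>0$, then*
$$N_p\le C^pm^{1/(2p+2)}\big(T+K\,|\log(t(R)/t(\delta))|\big).$$
*For $p=\lceil\sqrt{\log m}\,\rceil$, the factor $C^pm^{1/(2p+2)}$ in both bounds is at most $\exp(C\sqrt{\log m})$.*

**Proof.** We have $\sigma-\tau=2\sigma-e=e-2\tau$. So $\Lambda\le2KT$ in the first case, and $\Lambda\le T+2K|\log(t(R)/t(\delta))|$ in the second. Apply (4.3). □

We turn to lower bounds. In both examples $R=1$ and $\delta=\frac13$.

First consider $\min\{x\mid0\le x\le1\}$. Its central path $x(r)$ is analytic, bounded and nonconstant on $(0,\infty)$. It is therefore not a polynomial, and $I_p>0$ for every $p$. Passing to the direct sum of $m/2$ copies leaves $\lambda\le\sqrt2$ unchanged and multiplies $I_p$ by $(m/2)^{1/(2p+2)}$. By Theorem 1, for fixed $p$ and $m\to\infty$,
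$$\Lambda\asymp1,\qquad I_1\asymp m^{1/4},\qquad N_p\asymp m^{1/(2p+2)} .$$
So the exponent of $I_1$ in (4.2) is exact, as is the exponent of $m$ in (4.3) and in the Corollary.

The second example addresses large $p$. Its central path approximately carries out $L$ iterations of the map $x\mapsto2x^2-1$. The last variable then oscillates about $2^L$ times, although all slacks change slowly.

Let $L$ be a large integer and put
$$a=20^{-L},\qquad m_j=a^{-4(L+2-j)}\quad(0\le j\le L).$$
The variables are $x_0,\dots,x_L$, and we abbreviate $y_j=a^2(1+x_j)/4$. We minimize $-2a^2m_0x_0$ subject to
$$\begin{aligned}
1\pm a(x_0+2)&\ge0&&(m_0\text{ copies of each}),\\
1+y_j\pm ax_{j-1}&\ge0&&(m_j\text{ copies of each},\ 1\le j\le L),\\
1-y_j&\ge0&&(2m_j\text{ copies},\ 1\le j\le L).
\end{aligned}$$
The feasible set is bounded and contains $0$ in its interior, so our assumptions hold. For large $L$ we have $m\le3m_0$, and hence
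$$\log m\le16L^2. \tag{4.5}$$

Put $D_j=(1+y_j)^2-a^2x_{j-1}^2$. The central point is the unique strictly feasible stationary point of $c^Tx/r-\sum\log s_i$. Since $m_{j+1}/m_j=a^4$, the stationarity equations are
$$\frac{x_0+2}{1-a^2(x_0+2)^2}+\frac{a^4x_0}{D_1}=\frac1r,$$
$$\frac{(1+x_j)(1+y_j)-2x_{j-1}^2}{(1-y_j)D_j}+\frac{8a^2x_j}{D_{j+1}}=0\qquad(1\le j\le L),$$
where the last fraction is omitted for $j=L$. With $t=1/r-2\in[-1,1]$, they take the form $x=\Psi(x,t)$, where
$$\Psi_0=t-a^2\Big(\frac{(x_0+2)^3}{1-a^2(x_0+2)^2}+\frac{a^2x_0}{D_1}\Big),$$
$$\Psi_j=2x_{j-1}^2-1-a^2\Big(\frac{(1+x_j)^2}4+\frac{8x_j(1-y_j)D_j}{D_{j+1}}\Big),$$
with the same omission. Each bracket depends on at most three consecutive variables. On $\|x\|_\infty\le\frac54$, the brackets and their first partial derivatives are bounded by an absolute constant.

Let $\xi_j=\cos(2^j\arccos t)$, so that $\xi_0=t$ and $\xi_j=2\xi_{j-1}^2-1$. Use the norm $|x|_*=\max_j20^{-j}|x_j|$. On the ball $|x-\xi|_*\le a/4$ we have $\|x-\xi\|_\infty\le\frac14$. For large $L$, the Jacobian of $\Psi$ in $x$ has norm at most $\frac5{20}+Ca^2\le\frac12$ on this ball. Also $|\Psi(\xi,t)-\xi|_*\le Ca^2\le a/8$.

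So $\Psi$ has a fixed point in the ball. Its slacks lie in $[\frac12,2]$, and it is therefore the central point $x(r)$. Differentiating $x=\Psi(x,t)$ gives $|dx/dt|_*\le2$. Hence $|dx_j/dt|\le2/a$ and $|ds_i/dt|\le3$. Since $|r\,dt/dr|\le3$, we obtain $|\sigma_i|\le18$, and so
$$\lambda\le37\quad\text{on }[\tfrac13,1]. \tag{4.6}$$

Now let $\tilde x$ be the primal point of any element of $\mathcal N(\alpha,r)$. Apply Lemma 1(b) to the $2m_L=2a^{-8}$ copies of the last constraint. This gives $|\tilde x_L-x_L(r)|\le Ca^2$, so $|\tilde x_L-\xi_L|\le\frac12$ for large $L$.

The function $\xi_L$ takes the values $1$ and $-1$ alternately at $2^L+1$ values of $r\in[\frac13,1]$. Along a predictor arc, $\tilde x_L$ is a polynomial of degree at most $p$ with the same sign as $\xi_L$ at these values. One arc can therefore cover at most $p+1$ of them, and $(p+1)N_p\ge2^L$. With (4.5) and (4.6), we have proved the following.

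**Theorem 3.** *For arbitrarily large values of $m$, there are programs satisfying the assumptions of Section 1 such that $\lambda\le37$ on $[\delta,R]=[\frac13,1]$ and*
$$N_p\ge\frac1{p+1}\exp\Big(\tfrac16\sqrt{\log m}\Big)\qquad\text{for every }p\ge1. \qquad\square$$

Here $\Lambda$ is bounded. So the factor on the right of (1.3) is optimal up to the constant in the exponent. Taking $p=\lceil6\sqrt{\log m}\,\rceil$ gives $m^{1/(2p+2)}\le\exp(\frac1{12}\sqrt{\log m})$. This shows that $C^p$ cannot be replaced by $\exp(o(p))$ in (4.3), nor therefore in (4.2).

An iteration of order $p$ solves at least $p$ linear systems. By Theorem 3, no choice of order reduces their total number to $\Lambda$ times a power of $\log m$. This obstruction is specific to the form of the predictor, and an inner iteration avoids it. The following comparison uses the quadratically extended barrier known from network flow algorithms [2, 7].

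**Proposition 3.** *Under the assumptions of Section 1, a method with a nonpolynomial predictor reaches $\mathcal N(\alpha,\delta)$ with at most $C\Lambda$ matrix factorizations and $C\Lambda\log^2m$ solutions of factored systems.*

**Proof.** Let $(\bar s,\bar\mu)\in\mathcal N(\alpha,\bar r)$ with $\bar s=b-A^T\bar x$, and factor $H=A\operatorname{diag}(\bar s)^{-2}A^T$. By Lemmas 1 and 2, there is a constant $K\ge2$ such that $s(r)/\bar s\in[2/K,K/2]^m$ whenever $\Lambda([r,\bar r])\le1$.

Let $\psi$ be the $C^2$ function that equals $-\log$ on $[1/K,K]$ and is quadratic on each side of this interval. The Hessian of
$$\Phi_r(x)=c^Tx/r+\sum_i\psi\big((b-A^Tx)_i/\bar s_i\big)$$
lies between $K^{-2}H$ and $K^2H$. A *trial* at $r$ consists of $\lceil C\log m\rceil$ steps $x\leftarrow x-K^{-2}H^{-1}\nabla\Phi_r(x)$, starting at $\bar x$. It *succeeds* if at the end
$$(b-A^Tx)/\bar s\in[1/K,K]^m\qquad\text{and}\qquad\|\nabla\Phi_r(x)\|_{H^{-1}}\le\alpha/K .$$
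After a success, the Newton decrement of the logarithmic barrier at $x$ is at most $\alpha$. This decrement equals $\min\{\|(b-A^Tx)\mu/r-e\|\mid A\mu+c=0\}$. One further factorization therefore yields a point of $\mathcal N(\alpha,r)$.

If $\Lambda([r,\bar r])\le1$, then $x(r)$ minimizes $\Phi_r$. Its distance from $\bar x$ in the $H$-norm is at most $K\sqrt m$, and each step multiplies the distance by at most $1-K^{-4}$. So the trial succeeds if $C$ is large enough.

Try $r=\max(\delta,\bar r\exp(-1))$ first. If this succeeds, we have reached $\delta$ or covered at least $1$ of the length $\Lambda$. Otherwise bisect in $\log r$ between this value and $\bar r$, keeping one failure and one success, until their logarithms differ by at most $1/(2\sqrt m)$. This takes $C\log m$ trials. The failed value has $\Lambda([r,\bar r])>1$. Since $\lambda\le\sqrt m$, the successful value has $\Lambda([r,\bar r])\ge\frac12$. Thus at most $2\Lambda+1$ such rounds are needed. □
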